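# Trust-Region Methods for Constrained Stochastic Optimization with Averaged Hessians: Minimax Complexity up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many objective oracle calls are needed to find an $\epsilon$-KKT point when the objective is stochastic and the equality constraints are known. A call returns a value and a gradient with errors at most $\tau\in(0,\epsilon^3]$, and one unbiased Hessian sample with a fixed noise level. The objective has a bounded Lipschitz Hessian, a feasible starting point is given, and the constraints are regular with bounded $\nu$-Hölder Hessians, $\nu\in[0,1]$. Computations with the constraints are not counted. In high dimension, and up to factors logarithmic in the dimension and in $1/(\epsilon\tau)$, the minimax complexity is $\epsilon^{-7/4}$ for $\nu\le1/3$ and $\epsilon^{-(13+10\nu)/(7+7\nu)}$ for $\nu\ge1/3$. Without Hessian samples it is $\epsilon^{-(4+3\nu)/(2+2\nu)}$. A trust-region method that averages its recent Hessian samples attains the upper bounds. The lower bounds hold for all randomized algorithms, with one constraint and bounded noise. Thus one noisy Hessian per call always improves the exponent, and the smoothness of fully known constraints decides by how much.

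## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)],\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f$ is available only through estimates and $c:\mathbb R^d\to\mathbb R^m$ is known exactly.

Trust-region methods with random models [8] were extended to (1) by Fang, Na and Kolar [11], whose sequential quadratic programming method is called TR-SQP-STORM. Second-order guarantees followed in [12], and $O(\epsilon^{-2})$ iteration bounds for methods of this type appear in [5, 10]. The first-order theory in these papers treats all bounded Hessian approximations alike. The experiments in [11] do not. They compare the identity, the SR1 update, a single Hessian sample, and an average of the single samples drawn along the run, and the average performs best. Hessian averaging is known to give local superlinear convergence on strongly convex unconstrained problems [14]. We ask what one noisy Hessian per iteration is worth globally for (1), and whether any method can use it better than by averaging.

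The answer depends on the smoothness of the constraints. Let $\sigma$ be the Hessian noise level, let $\nu$ be the Hölder exponent of the constraint Hessians, and put

$$\mu=\epsilon^{\nu/(1+\nu)},\qquad T_*(\sigma)=\min\Big\{\sigma^{1/2}\epsilon^{-7/4},\ \ \sigma^{2/7}\mu^{3/7}\epsilon^{-13/7},\ \ \mu^{1/2}\epsilon^{-2}\Big\}.\tag{2}$$

Under Assumptions 1 and 2 below, and for $\sigma\ge10^4\sqrt\epsilon$, we prove that $T_*(\sigma)$ is the minimax number of oracle calls in high dimension, up to logarithmic factors. The exponents of $1/\epsilon$ are as follows.

| Hessian information per call | $0\le\nu\le\frac13$ | $\frac13\le\nu\le1$ | $\nu=1$ |
|---|---|---|---|
| none | $\frac{4+3\nu}{2+2\nu}$ | $\frac{4+3\nu}{2+2\nu}$ | $\frac74$ |
| one sample, $\sigma$ fixed | $\frac74$ | $\frac{13+10\nu}{7+7\nu}$ | $\frac{23}{14}$ |
| one sample, $\sigma=10^4\sqrt\epsilon$ | $\frac32$ | $\frac32$ | $\frac32$ |

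The result has three consequences. First, the case $\nu=0$ asks only for bounded constraint Hessians, which corresponds to the Lipschitz Jacobian of [11]. In this case averaging lowers the exponent from $2$ to $7/4$, and no algorithm lowers it further. Second, known constraints are not free. With exact Hessians, constraints that are inexpensive to handle leave the unconstrained evaluation bound unchanged [7]. With sampled Hessians, they can raise the exponent from $23/14$ to $7/4$. Third, there is a threshold at $\nu=1/3$. Below it, an ordinary trust-region step on the averaged model is optimal. Above it, an accelerated step attains a smaller exponent.

The closest earlier results are the following. Without constraints, Yang et al. [17] obtain $O(\epsilon^{-7/4})$ with accurate gradients and one Hessian sample per iteration, under Frobenius-norm assumptions. Adil et al. [1] trade exact gradients against approximate Hessians, and mini-batching in their bound gives the unconstrained upper exponent $23/14$. Wu et al. [16] prove matching lower bounds for the trade-off with exact Hessians. For methods without Hessians, the unconstrained exponent $7/4$ is optimal [18, 19], while constraints can force the exponent $2$ [20]. These are the two ends of the first row of the table. Arjevani et al. [2] count samples when the gradients also have a fixed noise level. To our knowledge, the constrained lower bounds with sampled Hessians, the dependence on $\nu$, and the threshold are new.

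We borrow several tools. The accelerated step combines the online-to-nonconvex conversion [9], its implementation by trust-region subproblems [13], and the extragradient argument [15]. The lower bound uses zero-chains and a cutoff for distant queries [6], quadratic relays between nonlinear coordinates as in [19], and unbiased oracles built from rare events [3]. Its main new device is to embed the chain as a random path in a graph of bounded degree. Bounded noise on the edges then hides the path, even though the constraint is known.

Three restrictions should be kept in mind. We count only objective calls, and our method treats computations with $c$, including exact feasibility, as free. The method needs the problem constants, and we do not prove its bound for TR-SQP-STORM itself. The lower bound needs a positive gradient error $\tau$, although it depends on $\tau$ only logarithmically.

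**Notation.** Norms are Euclidean or operator norms. We write $G(x)$ for the Jacobian of $c$, $P(x)$ for the orthogonal projector onto $\ker G(x)$, and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. A point $x$ is *$\epsilon$-KKT* if $\|(\nabla_x\mathcal L(x,\lambda),c(x))\|\le\epsilon$ for some $\lambda$. For feasible $x$, this means $\|P(x)\nabla f(x)\|\le\epsilon$. An oracle call at $x$ returns estimates $\bar f(x)$, $\bar g(x)$ and $\bar\nabla^2f(x)$.

## 2. Step Computation

Fix a feasible iterate $x_k$, a radius $\Delta$, the estimate $\bar g_k=\bar g(x_k)$, and a symmetric matrix $B_k$ approximating $\nabla^2f(x_k)$. Each of the two procedures below returns a feasible *trial point* $x_{s_k}$ and a feasible *candidate* $\hat x_k$.

**Plain step.** Let $m_k(s)=\bar g_k^Ts+\frac12s^TB_ks+\frac{\epsilon}{8\Delta}\|s\|^2$. Find $s$ with $c(x_k+s)=0$ and $\|s\|\le\Delta$ such that

$$m_k(s)\le0,\qquad\text{and either}\quad\|s\|=\Delta\quad\text{or}\quad\|P(x_k+s)\nabla m_k(s)\|\le\epsilon/4.\tag{3}$$

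A minimizer of $m_k$ over these $s$ satisfies (3). Set $x_{s_k}=\hat x_k=x_k+s$. This step uses no oracle calls.

**Accelerated step.** Let $Z$ and $Y$ be orthonormal bases of $\ker G(x_k)$ and its orthogonal complement. Near $x_k$, the feasible set has a chart $\mathcal R(u)=x_k+Zu+Yw(u)$ with $w(0)=0$ (Lemma 6). Put $\varphi=f\circ\mathcal R$, whose gradient is estimated by $\bar\nabla\varphi(u)=D\mathcal R(u)^T\bar g(\mathcal R(u))$. With $G_k=G(x_k)$, form the reduced Lagrangian Hessian

$$\hat B=Z^T\Big(B_k+\sum_i\bar\lambda_i\nabla^2c_i(x_k)\Big)Z,\qquad\bar\lambda=-(G_kG_k^T)^{-1}G_k\bar g_k.$$

Given an integer $K\ge1$ and $\theta>0$, let $r=\Delta/K$ and $u_0=z_1=0$. For $i=1,\dots,K$, compute

$$\begin{aligned}
s_i&\in\arg\min_{\|s\|\le r}\ \bar\nabla\varphi\big(u_{i-1}+\tfrac12z_i\big)^T(s-z_i)+\tfrac14(s-z_i)^T\hat B(s-z_i)+\tfrac\theta2\|s-z_i\|^2,\\
g_i&=\bar\nabla\varphi\big(u_{i-1}+\tfrac12s_i\big),\qquad u_i=u_{i-1}+s_i,\qquad z_{i+1}=\operatorname{proj}_{\|z\|\le r}(z_i-g_i/\theta).
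\end{aligned}\tag{4}$$

Set $x_{s_k}=\mathcal R(u_K)$ and $\hat x_k=\mathcal R(\hat u)$, where $\hat u=\frac1K\sum_i(u_{i-1}+\frac12s_i)$. This step uses $2K$ oracle calls. The matrix $\hat B$ may be indefinite.

## 3. TR-AveH

The parameters of the method are determined by a target accuracy for the averaged Hessian:

$$\delta_*(\sigma)=\begin{cases}(\sigma^2\epsilon)^{1/4}&\text{if }\sigma^2\epsilon\le\mu^4,\\(\sigma^2\epsilon/\sqrt\mu)^{2/7}&\text{if }\mu^4<\sigma^2\epsilon<\sqrt\mu,\\1&\text{otherwise.}\end{cases}\tag{5}$$

The three cases correspond to the three terms of (2). Direct substitution gives, with $\delta_*=\delta_*(\sigma)$,

$$T_*(\sigma)=\epsilon^{-2}\min\{\delta_*,\sqrt{\delta_*\mu}\}\le\frac{\sigma^2}{\epsilon\delta_*^3},\qquad\min\{1,(\sigma^2\epsilon)^{1/4}\}\le\delta_*\le1.\tag{6}$$

Let $\sigma_d=\sigma\sqrt{6+11\ln d}$. Let $\kappa>0$ be a small constant and $C_1$ the constant of Lemma 6. Both depend only on the constant $L$ of Assumption 1. Evaluate (5) at $\sigma_d$.

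- In the first case, use plain steps with $\delta=\delta_*(\sigma_d)$, $\Delta=\kappa\epsilon/\delta$ and $K=0$.
- In the second case, use accelerated steps with $\delta=\delta_*(\sigma_d)$, $\Delta=\kappa\epsilon/\mu$, $K=\lceil\sqrt{\delta/\mu}\rceil$ and $\theta=C_1\delta$.
- In the third case, do the same with $\delta=L$, and take $B_k=0$ throughout.

Let $N=\lfloor\delta/(8L\Delta)\rfloor$. Iteration $k\ge0$ makes $2K+3$ calls, in four steps.

**Step 1.** Call the oracle at $x_k$. In the first two cases, let $B_k$ be the average of all Hessian samples from the previous $N$ iterations, with $B_k=0$ for $k<N$.

**Step 2.** Compute $x_{s_k}$ and $\hat x_k$ as in Section 2, and call the oracle at both.

**Step 3.** If $\|P(\hat x_k)\bar g(\hat x_k)\|\le3\epsilon/4$, return $\hat x_k$.

**Step 4.** If $\bar f(x_{s_k})\le\bar f(x_k)-\epsilon\Delta/16$, the step is *successful* and $x_{k+1}=x_{s_k}$. Otherwise $x_{k+1}=x_k$.

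We analyze the method under two assumptions.

**Assumption 1** *The functions $f$ and $c$ are twice continuously differentiable, and $c(x_0)=0$. There are $L\ge2$ and $\nu\in[0,1]$ such that:*

*(a) $\|\nabla^2f\|\le L$, $\nabla^2f$ is $L$-Lipschitz, and $f(x_0)-\inf_{c(x)=0}f(x)\le L$;*

*(b) $\|D^2c\|\le L$ and $\|D^2c(x)-D^2c(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$;*

*(c) on $\Omega=\{x:c(x)=0,\ f(x)\le f(x_0)\}$, we have $\|\nabla f\|\le L$ and $L^{-2}I\preceq GG^T\preceq L^2I$.*

**Assumption 2** *At every call, $|\bar f(x)-f(x)|\le\tau$ and $\|\bar g(x)-\nabla f(x)\|\le\tau$. Conditionally on the past, the symmetric matrix $\bar\nabla^2f(x)$ has mean $\nabla^2f(x)$, and $\mathbb E\|\bar\nabla^2f(x)-\nabla^2f(x)\|^2\le\sigma^2$. The value $\sigma=\infty$ means that no Hessian sample is returned.*

**Theorem 3** *Suppose Assumptions 1 and 2 hold. There are $\kappa,\epsilon_0,C>0$, depending only on $L$, such that the following holds for $\epsilon\le\epsilon_0$, $\tau\le\epsilon^3$ and $\sigma\in[\sqrt\epsilon,\infty]$. Any point returned by TR-AveH is feasible and $\epsilon$-KKT. With probability at least $3/4$, a point is returned within $C(\log2d)^{1/4}\,T_*(\sigma)$ oracle calls.*

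The proof is in Appendix A.

Random models are also covered. Suppose a call gives a $\tau$-accurate value and gradient only with conditional probability at least $p>1/2$, and arbitrary ones otherwise. Repeat each call $O((p-\frac12)^{-2}\log\frac1\epsilon)$ times and keep the first Hessian sample. For the value and for the gradient, select an estimate that lies within $2\tau$ of more than half of the estimates. By the Azuma–Hoeffding inequality, both selections exist and are $3\tau$-accurate except with probability $\epsilon^3$. The proof of Theorem 3 tolerates the error $3\tau$ and involves $O(\epsilon^{-2})$ calls. The theorem therefore holds with probability $2/3$ and one more logarithmic factor.

## 4. Lower Bound

The next theorem allows an algorithm to know $c$ completely, to query any point, feasible or not, and to return any point.

**Theorem 4** *There are absolute constants $L_0$ and $C_0$ with the following property. Let $\nu\in[0,1]$, $0<\epsilon\le10^{-4}$, $\tau\in(0,1]$ and $\sigma\in[10^4\sqrt\epsilon,\infty)$. There are a dimension $d\le(\epsilon\tau)^{-C_0}$, a function $c:\mathbb R^d\to\mathbb R$, and a finite family of objectives with oracles such that:*

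*(a) each problem satisfies Assumption 1 with $L=L_0$ and $x_0=0$;*

*(b) each oracle uses fresh randomness at every call, and its value, gradient and Hessian estimates are unbiased, with errors surely bounded by $\tau$, $\tau$ and $\sigma$;*

*(c) every randomized algorithm that makes $T$ calls, where*

$$T+1\le\frac{T_*(\sigma)}{C_0\log(1/(\epsilon\tau))},$$

*returns an $\epsilon$-KKT point with probability at most $1/10$ on some member of the family.*

The proof is in Appendix B. The hard objective is a chain of about $1/(\epsilon\delta_*)$ windows. The Hessian of a window has size $\delta_*$ and vanishes until the preceding window is finished. Hessian samples reveal little about a window until about $\sigma^2/\delta_*^2$ of them have been drawn. Gradients cross it in about $\epsilon^{-1}\delta_*\min\{\delta_*,\sqrt{\delta_*\mu}\}$ calls. In the first two cases of (5), these costs are equal.

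**Corollary 5** *Fix $L\ge L_0$, $\nu\in[0,1]$ and $\sigma\in(0,\infty)$. Let $\tau=\epsilon^3$ and $d\le\epsilon^{-4C_0}$. Under Assumptions 1 and 2, the minimax number of calls needed to find an $\epsilon$-KKT point with probability $2/3$ is, as $\epsilon\to0$ and up to powers of $\log(1/\epsilon)$,*

$$\epsilon^{-\min\left\{\frac74,\ \frac{13+10\nu}{7+7\nu}\right\}}.$$

*Without Hessian samples it is $\epsilon^{-(4+3\nu)/(2+2\nu)}$.*

**Proof** Substitute $\mu$ into (2) and apply Theorems 3 and 4. For the last claim, use Theorem 3 with $\sigma=\infty$ and Theorem 4 with $\sigma=1/\epsilon$, discarding the Hessian samples. ■

Theorem 4 applies to TR-SQP-STORM as long as the accuracy it requests is no finer than $\tau$. With the identity or SR1 matrix that method draws no Hessian samples, so the first row of the table bounds its worst case from below.

## 5. Conclusion

Under Assumptions 1 and 2, we determined the high-dimensional minimax complexity of (1) with sampled Hessians, up to logarithmic factors. Averaging recent samples is an optimal way to use them. The exponent depends on the smoothness of the known constraints and has a threshold at $\nu=1/3$. It remains open whether the constrained lower bound holds with exact gradients, and whether an adaptive method with linearized constraints attains the same rates.

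## Appendix A. Proof of the Upper Bound

In this appendix, $C$ denotes constants that depend only on $L$, and not on $\kappa$. We take $\kappa$ small and $\epsilon\le\kappa^2$. By (6) and $\sqrt\epsilon\le\mu\le1$,

$$\kappa\epsilon\le\Delta\le\kappa\sqrt\epsilon,\qquad\tau\le\kappa\epsilon\Delta,\qquad\delta/\Delta\ge1/\kappa.$$

For accelerated steps we also have $\delta\ge\mu$, $\Delta^\nu\le\mu$ and $\Delta^{1+\nu}\le\kappa\epsilon$.

For the analysis, we let the method continue after it returns a point. A successful step lowers $f$ by at least $\epsilon\Delta/16-2\tau\ge\epsilon\Delta/20$, so all iterates lie in $\Omega$. We call iteration $k$ *accurate* if $\|B_k-\nabla^2f(x_k)\|\le\delta$.

### A.1. Fundamental lemmas

**Lemma 6** *Let $x_k\in\Omega$ and $r_0=1/(4L^2)$. The Jacobian has full row rank within distance $2r_0$ of $x_k$. The chart $\mathcal R$ exists on $\|u\|\le r_0$, where*

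$$\|\mathcal R(u)-x_k\|\le2\|u\|,\qquad\|D\mathcal R(u)\|\le2,\qquad\|P(\mathcal R(u))\nabla f(\mathcal R(u))\|\le\|\nabla\varphi(u)\|,$$

*and $\|\nabla^2\varphi(u)-\nabla^2\varphi(u')\|\le C\|u-u'\|^\nu$. There is $C_1=C_1(L)$ such that, at an accurate iteration with an accelerated step, $\|\hat B-\nabla^2\varphi(u)\|\le C_1\delta$ for $\|u\|\le\Delta$.*

**Proof** We have $\|(G_kY)^{-1}\|\le L$, and $G$ is $L$-Lipschitz. Hence $\|(G(x)Y)^{-1}\|\le2L$ within distance $2r_0$ of $x_k$. For $\|u\|\le r_0$, the map

$$w\mapsto w-(G_kY)^{-1}c(x_k+Zu+Yw)$$

is $\frac12$-Lipschitz on $\|w\|\le r_0$, and has norm at most $L^2\|u\|^2/2$ at $w=0$. It therefore has a fixed point $w(u)$ with $\|w(u)\|\le L^2\|u\|^2$. Implicit differentiation gives

$$Dw=-(G(\mathcal R)Y)^{-1}G(\mathcal R)Z,\qquad D^2w=-(G(\mathcal R)Y)^{-1}D^2c(\mathcal R)[D\mathcal R,D\mathcal R].$$

Since $G_kZ=0$, we get $\|Dw\|\le4L^2\|u\|\le1$. The matrix $D\mathcal R=Z+YDw$ has range $\ker G(\mathcal R)$ and singular values in $[1,2]$. This proves the three displayed inequalities of the lemma. Next,

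$$\nabla^2\varphi=D\mathcal R^T\nabla^2f(\mathcal R)D\mathcal R+\nabla f(\mathcal R)^TYD^2w.$$

All factors here and in $D^2w$ are bounded, and each is Lipschitz or $\nu$-Hölder, with constants $C$. This gives the Hölder bound. At $u=0$, the formula is $Z^T\nabla_x^2\mathcal L(x_k,\lambda)Z$ with $\lambda=-(G_kG_k^T)^{-1}G_k\nabla f(x_k)$. Thus $\|\hat B-\nabla^2\varphi(u)\|\le\delta+C\tau+C\Delta^\nu\le C_1\delta$. ■

**Lemma 7** *Each iteration $k\ge N$ is accurate with probability at least $7/8$.*

**Proof** In the third case of (5), every iteration is accurate. Consider the first two cases, and let $M=2K+3$. The $NM$ samples in $B_k$ were drawn within distance $4N\Delta$ of $x_k$. The Hessians at those points thus differ from $\nabla^2f(x_k)$ by at most $4LN\Delta\le\delta/2$.

The sampling errors are martingale differences. For Schatten norms with $p\ge2$, the inequality of [4] gives

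$$\|X+E\|_p^2+\|X-E\|_p^2\le2\|X\|_p^2+2(p-1)\|E\|_p^2.$$

If $X$ is fixed and $\mathbb EE=0$, then $\mathbb E\|X-E\|_p^2\ge\|X\|_p^2$ by Jensen's inequality. Hence $\mathbb E\|X+E\|_p^2\le\|X\|_p^2+2(p-1)\mathbb E\|E\|_p^2$. Take $p=2+2\ln d$, so that $\|E\|^2\le\|E\|_p^2\le e\|E\|^2$, and iterate. The average sampling error has second moment at most $\sigma_d^2/(NM)$.

In both cases the parameters satisfy $M\delta^3/\Delta\ge\sigma_d^2/\kappa$. Since $N\ge\delta/(16L\Delta)$, we have $NM\delta^2\ge32\sigma_d^2$ for $\kappa\le1/(512L)$. By Chebyshev's inequality, the average error exceeds $\delta/2$ with probability at most $1/8$. ■

**Lemma 8** *An accurate iteration either passes the test in Step 3 or is successful.*

**Proof** Suppose the test fails, so that $\|P(\hat x_k)\nabla f(\hat x_k)\|\ge0.7\epsilon$. It suffices to prove $f(x_{s_k})-f(x_k)\le-\epsilon\Delta/10$.

*Plain step.* If $\|s\|<\Delta$, then (3) and Taylor's theorem give

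$$\|P(\hat x_k)\nabla f(\hat x_k)\|\le\frac\epsilon4+\frac\epsilon4+\tau+\delta\Delta+\frac{L\Delta^2}2\le\frac\epsilon2+C\kappa\epsilon,$$

a contradiction. So $\|s\|=\Delta$, and $m_k(s)\le0$ gives

$$f(x_{s_k})-f(x_k)\le-\frac{\epsilon\Delta}8+\tau\Delta+\frac{\delta\Delta^2}2+\frac{L\Delta^3}6\le-\frac{\epsilon\Delta}8+C\kappa\epsilon\Delta.$$

*Accelerated step.* All points at which $\varphi$ is evaluated lie in $\|u\|\le\Delta$, and $\bar\nabla\varphi$ has error at most $2\tau$. Let $h_i=\bar\nabla\varphi(u_{i-1}+\frac12z_i)+\frac12\hat B(s_i-z_i)$. Lemma 6 gives

$$\|g_i-h_i\|\le\tfrac\theta2\|s_i-z_i\|+4\tau.$$

For any $\|s\|\le r$, the first-order optimality conditions for $s_i$ and $z_{i+1}$ in (4) give

$$\begin{aligned}
h_i^T(s_i-z_{i+1})&\le\tfrac\theta2\big(\|z_{i+1}-z_i\|^2-\|s_i-z_i\|^2-\|z_{i+1}-s_i\|^2\big),\\
g_i^T(z_{i+1}-s)&\le\tfrac\theta2\big(\|z_i-s\|^2-\|z_{i+1}-s\|^2-\|z_{i+1}-z_i\|^2\big).
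\end{aligned}$$

Add these two inequalities and the bound

$$(g_i-h_i)^T(s_i-z_{i+1})\le\tfrac\theta4\big(\|s_i-z_i\|^2+\|s_i-z_{i+1}\|^2\big)+8\tau r.$$

The result is $g_i^T(s_i-s)\le\frac\theta2(\|z_i-s\|^2-\|z_{i+1}-s\|^2)+8\tau r$. Let $g=\frac1K\sum_ig_i$. Summing over $i$ and choosing $s$ to minimize $g^Ts$, we obtain

$$\sum_ig_i^Ts_i\le-\Delta\|g\|+\tfrac12\theta r^2+8\tau\Delta.$$

Here $\theta r^2\le C_1\mu\Delta^2=C_1\kappa\epsilon\Delta$.

Expansion about the midpoint gives $\varphi(u_i)-\varphi(u_{i-1})\le g_i^Ts_i+2\tau r+Cr^{2+\nu}$. Expanding $\nabla\varphi$ about $\hat u$, where the linear terms average to zero, gives $\|g-\nabla\varphi(\hat u)\|\le2\tau+C\Delta^{1+\nu}$. Finally, $\|\nabla\varphi(\hat u)\|\ge0.7\epsilon$ by Lemma 6. Therefore $\varphi(u_K)-\varphi(0)\le-0.7\epsilon\Delta+C\kappa\epsilon\Delta$.

For both steps, the claim follows once $\kappa$ is small. ■

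### A.2. Proof of Theorem 3

**Proof** A returned point is feasible and has residual at most $3\epsilon/4+\tau\le\epsilon$. The number of successful iterations is smaller than $k_0=\lceil20L/(\epsilon\Delta)\rceil+1$.

Suppose none of the iterations $N,\dots,N+2k_0-1$ passes the test in Step 3. By Lemma 8, at least $k_0$ of them are inaccurate. By Lemma 7 and Markov's inequality, this has probability at most $1/4$. Otherwise a point is returned within

$$(N+2k_0)(2K+3)\le\frac{C(K+1)}{\epsilon\Delta}\le\frac C\kappa\,T_*(\sigma_d)$$

calls, by (6). By (2), $T_*(\sigma_d)\le(6+11\ln d)^{1/4}\,T_*(\sigma)$. ■

## Appendix B. Proof of the Lower Bound

In this appendix, $C$ denotes absolute constants, and we write $\delta=\delta_*(\sigma)$ and $T_*=T_*(\sigma)$. By (6), $100\sqrt\epsilon\le\delta\le1$. Put

$$\gamma=10\epsilon/\delta^2,\qquad W=\lfloor1/(\epsilon\delta)\rfloor.$$

Let $\rho=2^{-I}$ be the smallest power of two with $\rho\ge\gamma\max\{1,\delta/\mu\}$. Then $\gamma\le\rho\le1/5$. Put $\ell=\lfloor\sqrt{\rho/\gamma}\rfloor-1$ and $J=2^I+I$.

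### B.1. The chain

Define scales $\rho_0=\dots=\rho_{2^I}=\rho$, and $\rho_{j+1}=2\rho_j$ for $2^I\le j<J$. Then $\rho_J=1$ and $\sum_{j=1}^J\rho_j\le3$. Let $\ell_0=0$ and $\ell_j=\ell$ for $j\ge1$. For $0\le j<J$, put

$$\omega_j=\gamma/\rho_j,\qquad A_j=\sqrt{(\ell_j+1)\omega_j},\qquad\text{so that}\quad(\ell_j+1)A_j^2\le1.$$

A *window* is a vector $v=(p_1,y^1,p_2,\dots,y^{J-1},p_J)$, with scalars $p_j$ and *relays* $y^j\in\mathbb R^{\ell_j}$. Its length is $n=(J-1)(\ell+1)+1$. We have $1/(2\sqrt{\rho\gamma})\le n\le2/\sqrt{\rho\gamma}$, so (6) gives

$$\frac{\epsilon\delta T_*}{30}\le n\le\frac{\epsilon\delta T_*}5,\qquad Wn\ge\frac{T_*}{60},\qquad\frac{\sigma^2}{\delta^2}\ge\epsilon\delta T_*\ge10^3.\tag{7}$$

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(u)=\min\{1,10\max\{u,0\}\}$, and let $\psi(u)=\phi(u-1)+\phi(-u)$. The function $\psi$ is convex and vanishes on $[0,1]$. Its second derivative is $10$-Lipschitz with values in $[0,1]$. Moreover,

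$$\psi'(u)\ge u-1.05\quad(u\ge1),\qquad\psi'(u)\le u+0.05\quad(u\le0).$$

With the conventions $p_0=\rho$, $y^j_0=A_jp_j$ and $y^j_{\ell_j+1}=A_jp_{j+1}$, define

$$\begin{aligned}
Q(v)&=\frac12\sum_{j=0}^{J-1}\sum_{i=0}^{\ell_j}(y^j_i+y^j_{i+1})^2,\\
S(v)&=\sum_{j=0}^{J-1}\Big[2\|y^j\|^2+\ell_j\omega_j(p_j^2+p_{j+1}^2)\Big],\\
H(v)&=400\gamma\sum_{j=1}^J\rho_j\psi(p_j/\rho_j).
\end{aligned}$$

The functions $S$ and $H$ are sums of nonnegative convex functions of single coordinates, each vanishing at zero. Also $Q(v)=\frac12\|Av+v^0\|^2$ for a matrix $A$ and a vector $v^0$ with $\|A\|\le2$ and $\|v^0\|\le1$. The matrix $\nabla^2Q$ is tridiagonal, with entries in $[0,2]$.

Fix a smooth nondecreasing function $a$ with $a=0$ on $(-\infty,0]$ and $a=1$ on $[1,\infty)$. Fix a smooth, concave, nondecreasing function $\vartheta$ with $\vartheta(q)=q$ for $q\le120$ that is constant for $q\ge240$.

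For $z=(v_1,\dots,v_W)\in\mathbb R^{Wn}$, let $t_w$ be the last coordinate of $v_w$, and let $t_0=1$. Put $S(z)=\sum_wS(v_w)$, $H(z)=\sum_wH(v_w)$ and

$$U(z)=-\sum_{w=1}^Wa(t_{w-1})\,\vartheta(Q(v_w)).$$

Let $\mathcal T(z)$ be the block diagonal matrix with blocks $-a(t_{w-1})\vartheta'(Q(v_w))\nabla^2Q$.

**Lemma 9** *The following hold for all $z$.*

*(a) $\|\nabla^2U\|,\|D^3U\|\le C$, and $|U|,\|\nabla U\|,|z^T\nabla U|\le CW$.*

*(b) $S+U+H/2\ge-C\gamma W$.*

*(c) If $z$ vanishes beyond position $i$, then $\nabla U(z)$ and $\nabla^2U(z)-\mathcal T(z)$ are supported on positions at most $i+1$, and $\mathcal T(z)$ is supported on positions at most $i+n$.*

**Proof** (a) As a function of $Av+v^0$, $\vartheta(Q(v))$ is smooth and constant outside a ball of absolute radius. Each term of $U$ therefore has bounded derivatives of orders zero to three. Each coordinate occurs in at most two terms. The quantities $t\,a'(t)$ and $\vartheta'(Q)\,v^T\nabla Q=\vartheta'(Q)(Av)^T(Av+v^0)$ are also bounded.

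(b) Expanding the squares gives

$$S(v)-Q(v)=\sum_{j=0}^{J-1}\Big[\frac12\sum_{i=0}^{\ell_j}(y^j_i-y^j_{i+1})^2-\omega_j(p_j^2+p_{j+1}^2)\Big].$$

Write $P_j=p_j/\rho_j$. Since $a\vartheta(Q)\le Q$, each window contributes at least

$$-\gamma\rho+\gamma\sum_{j=1}^J\rho_j\big(200\psi(P_j)-3P_j^2\big)\ge-C\gamma.$$

(c) If $(w-1)n>i$, then $t_{w-1}=0$, so term $w$ vanishes together with its derivatives. For the other terms, $\nabla Q(v_w)$ is supported on positions at most $i+1$, and the window ends by position $i+n$. The claim follows from the chain rule. ■

**Lemma 10** *If $\lambda\ge1/2$ and $\|\nabla(S+U+\lambda H)(z)\|\le\gamma/4$, then $t_W\ge1$.*

**Proof** We show that $t_{w-1}\ge1$ implies $t_w\ge1$. Work in window $w$, where $a(t_{w-1})=1$. Put $P_j=p_j/\rho_j$, so that $P_0=1$ and $P_J=t_w$. Put $\zeta=\vartheta'(Q(v_w))\in[0,1]$, and let $e^j$ be the part of the gradient that corresponds to $y^j$. The next window contributes $-a'(t_w)\vartheta(Q(v_{w+1}))$ to the derivative in $p_J$. This contribution is nonpositive, and it vanishes unless $0<P_J<1$.

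*Eliminating the relays.* The relay equations are

$$(4-2\zeta)y^j_i-\zeta(y^j_{i-1}+y^j_{i+1})=e^j_i,\qquad1\le i\le\ell_j.$$

Let $M_\zeta$ be their coefficient matrix. The Neumann series shows that $0\le M_\zeta^{-1}\le M_1^{-1}$ entrywise. The matrix $M_1$ is the Dirichlet Laplacian, for which $(M_1^{-1})_{1i}=1-i/(\ell_j+1)$ and $\|M_1^{-1}\|\le(\ell_j+1)^2/4$. Hence

$$\begin{aligned}
|y_1^j|&\le A_j\frac{\ell_j|p_j|+|p_{j+1}|}{\ell_j+1}+\sqrt{\ell_j}\,\|e^j\|,\\
\|y^j\|&\le\max\{|p_j|,|p_{j+1}|\}+\frac{\rho}{4\gamma}\|e^j\|.
\end{aligned}\tag{8}$$

The $j$-th summands of $S$ and $Q$ contribute $D_j=2\ell_j\omega_jp_j-\zeta A_j(A_jp_j+y^j_1)$ to the derivative in $p_j$. By (8),

$$\operatorname{sign}(p_j)D_j\ge-\omega_j(|p_j|+|p_{j+1}|)-\|e^j\|.\tag{9}$$

If $\zeta=1$, solving the relay equations exactly gives

$$|D_j+\omega_j(p_j+p_{j+1})|\le\|e^j\|.\tag{10}$$

The contribution to the derivative in $p_{j+1}$ satisfies the symmetric bounds. The equation for $p_j$ involves its own gradient entry and at most two relay errors. By the Cauchy–Schwarz inequality, their sizes sum to at most $\sqrt3\,\gamma/4<\gamma/2$.

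*An upper bound.* Suppose $P_*=\max_{j\ge1}|P_j|>2$. At a maximizing index, the next window contributes nothing. Since $\rho_{j+1}\le2\rho_j$, inequality (9) gives $200(P_*-1.05)\le6P_*+\frac12$, which is impossible. So $|p_j|\le2\rho_j$ for all $j$. By (8), $\|v_w\|\le4\sqrt3+\frac1{16}\le7$. Hence $Q(v_w)\le\frac12\cdot15^2<120$ and $\zeta=1$.

*A lower bound.* By (10), for $1\le j\le J$,

$$400\lambda\psi'(P_j)-\xi_j=P_{j-1}+\frac{\rho_j}{\rho_{j-1}}P_j+\mathbf 1_{j<J}\Big(P_j+\frac{\rho_{j+1}}{\rho_j}P_{j+1}\Big)+\eta_j.\tag{11}$$

Here $|\eta_j|\le\frac12$ and $\xi_j\ge0$, with $\xi_j=0$ unless $0<P_j<1$. Suppose $\min_jP_j=-u<-0.05$. At a minimizing index, (11) gives $-200(u-0.05)\ge-6u-\frac12$, so $u\le0.06$. Thus $P_j\ge-0.06$ for all $j$.

*Propagation.* Suppose $j$ is the first index with $P_j<1$. The left side of (11) is nonpositive. The right side is at least $1-5(0.06)-\frac12>0$. No such index exists, so $t_w=P_J\ge1$. ■

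### B.2. The hard problems

Let $b$ be a positive integer, to be fixed in Section B.4. We use coordinates $(j,\pi)$, where $1\le j\le Wn$ is the *layer* and $\pi\in\{0,1\}^b$. Form a graph on these coordinates by putting a loop at each vertex, and by joining $(j,\pi)$ to $(j+1,\pi')$ when the last $b-1$ bits of $\pi$ are the first $b-1$ bits of $\pi'$. Each vertex lies on at most five edges.

A bit sequence $\beta_1,\dots,\beta_{Wn+b-1}$ defines a path in this graph through $\pi_j=(\beta_j,\dots,\beta_{j+b-1})$. Let $\Pi$ be the isometry that sends the $j$-th basis vector of $\mathbb R^{Wn}$ to coordinate $(j,\pi_j)$.

Extend $S$ and $H$ to the large space by applying the $j$-th one-dimensional summand to every coordinate of layer $j$. The extensions $\tilde S$ and $\tilde H$ do not depend on the path. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$. Let $R=C_2W/\gamma$, for a large absolute constant $C_2$, and define

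$$V(x)=\chi(\|x\|^2/R^2)\,U(\Pi^Tx),\qquad\Phi(x)=\tilde S(x)+V(x)+\gamma\big(\sqrt{R^2+\|x\|^2}-R\big).$$

The problem has one further scalar variable $s$, and is given by

$$f(\delta x,s)=\delta^3\Phi(x)+s,\qquad c(\delta x,s)=\delta^3\tilde H(x)-s.\tag{12}$$

The family in Theorem 4 is indexed by the bit sequence. All its members have the same constraint.

**Lemma 11** *Problem (12) satisfies Assumption 1 with an absolute constant $L_0$. If $(\delta x,s)$ is $\epsilon$-KKT, then $\|x\|\le R$ and the last coordinate of $\Pi^Tx$ is at least $1$.*

**Proof** By Lemma 9(a) and $R\ge W$, the second and third derivatives of $\Phi$ are bounded by $C$. Since $\delta\le1$, the same holds for $f$.

The Hessian of $c$ is diagonal, and its nonzero entries have the form $400\delta(\gamma/\rho_j)\psi''(\cdot/(\delta\rho_j))$. They are bounded by $400$. Their $\nu$-Hölder constants are at most $C\epsilon/(\delta\rho)^{1+\nu}\le C$, because $\delta\rho\ge10\epsilon/\mu=10\epsilon^{1/(1+\nu)}$.

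Since $U\le0$, Lemma 9(b) gives

$$\delta^3(\Phi+\tilde H/2)\ge-C\delta^3\gamma W\ge-C$$

everywhere. On the feasible set $f=\delta^3(\Phi+\tilde H)$, and $f(0)\le0$. This proves the bound on the initial gap. It also shows that $\delta^3\tilde H\le C$ on $\Omega$.

A function $g\ge0$ with $\|\nabla^2g\|\le C$ satisfies $\|\nabla g\|^2\le2Cg$. Apply this to $\delta^3\tilde H$ and to $\delta^3(\Phi+\tilde H)+C$, as functions of $\delta x$. It follows that $\|\nabla f\|\le C$ and $1\le\|G\|\le C$ on $\Omega$.

At an $\epsilon$-KKT point, there is a multiplier with $|\lambda-1|\le\epsilon$ and

$$\|\nabla\Phi(x)+\lambda\nabla\tilde H(x)\|\le\epsilon/\delta^2=\gamma/10.$$

The gradient of the last term of $\Phi$ points along $x$ and has norm $\gamma\|x\|/\sqrt{R^2+\|x\|^2}$. Suppose this norm exceeds $\gamma/8$, so that $\|x\|\ge R/8$. We have $x^T\nabla\tilde S\ge0$, $x^T\nabla\tilde H\ge0$ and $|x^T\nabla V|\le CW$. The radial derivative of $\Phi+\lambda\tilde H$ is then at least $\gamma/8-CW/R$. This exceeds $\gamma/10$ when $C_2$ is large, a contradiction.

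So the norm is at most $\gamma/8$, which implies $\|x\|<R$. The path coordinates of the gradient now give $\|\nabla(S+U+\lambda H)(\Pi^Tx)\|\le\gamma/10+\gamma/8<\gamma/4$. Apply Lemma 10. ■

### B.3. The oracle

We describe the estimates of $(V,\nabla V,\nabla^2V)$ at $x$. The oracle adds the remaining terms of (12), which do not depend on the path, and rescales. Rescaling multiplies the three errors by $\delta^3$, $\delta^2$ and $\delta$.

Let $z=\Pi^Tx$ and $\tilde z_j=z_j\mathbf 1\{|z_j|>\alpha\}$, for a threshold $\alpha\in(0,1)$. The product rule expresses $(V,\nabla V,\nabla^2V)(x)$ in terms of $x$, $\Pi$ and $(U,\nabla U,\nabla^2U)(z)$. Let $\mathcal J(x,z')$ be the same expression with $U$ and its derivatives evaluated at $z'$.

By Lemma 9(a), each of the three components of $\mathcal J(x,z)-\mathcal J(x,\tilde z)$ has norm at most $CW\sqrt{Wn}\,\alpha$. Choose $\alpha$ so that this bound equals $\tau\epsilon^3$. Put $\varsigma=\sigma/(8\delta)$. By (7), $\varsigma\ge2$ and $n\le13\varsigma^2$.

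The oracle makes two independent random choices.

1. With probability $1-\epsilon^3$, it takes $\mathcal J(x,\tilde z)$. Otherwise the call is *exceptional*, and it takes $\mathcal J(x,\tilde z)+\epsilon^{-3}(\mathcal J(x,z)-\mathcal J(x,\tilde z))$.
2. Let $E=\chi(\|x\|^2/R^2)\,\Pi\mathcal T(\tilde z)\Pi^T$. This matrix is supported on the edges of the path, and its entries lie in $[-2,2]$. For every edge $e$ of the graph, the oracle independently draws $\Xi_e\in\{-\varsigma,\varsigma\}$ with mean $E_e$. It forms the symmetric matrix $\Xi$ with these entries and adds $\Xi-E$ to the Hessian component.

All three estimates are unbiased. The value and gradient errors are at most $\tau$. The rescaled Hessian error is at most $\delta(\tau+5\varsigma+4)\le8\delta\varsigma=\sigma$. This proves Theorem 4(b).

Let $\iota(x)$ be the largest $j$ with $\tilde z_j\ne0$. Set $\iota(x)=0$ if there is no such $j$ or if $\|x\|\ge2R$. Lemma 9(c) has two consequences:

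- A nonexceptional response is a function of $x$, the variable $s$, the matrix $\Xi$, and $\pi_1,\dots,\pi_{\iota(x)+1}$.
- The mean $E$ is supported on layers at most $\iota(x)+n$.

Now draw the bits independently and uniformly. Consider an algorithm with rescaled queries $x_1,\dots,x_T$, and write $x_{T+1}$ for its rescaled output. Put $b'=1500b$.

**Lemma 12** *Fix $t\le T+1$ and a layer $j>tb'$. Let $\mathcal E_{t,j}$ be the event that every call $i<t$ is nonexceptional and has $\iota(x_i)\le ib'$, that $\|x_t\|<2R$, and that $|x_{t,(j,\pi_j)}|>\alpha$. Then $\mathbb P(\mathcal E_{t,j})\le2^{1-b/4}R/\alpha$.*

**Proof** Condition on the algorithm's seed and on all bits other than the $b$ bits of $\pi_j$. Then $\pi_j$ is uniform, and $\pi_{j'}$ is fixed whenever $|j'-j|\ge b$.

Consider the *clipped* process, in which no call is exceptional and call $i$ sets $\tilde z$ to zero beyond position $ib'$. It can be coupled with the true process so that the two agree up to $x_t$ on $\mathcal E_{t,j}$. In the clipped process, $x_1,\dots,x_t$ are functions of the sign matrices $\Xi$ alone. Indeed, the responses otherwise use only layers up to $(t-1)b'+1\le j-b$. Let $\mathbb P_\pi$ be the law of the first $t-1$ sign matrices when $\pi_j=\pi$.

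Call an edge *near* if it has an endpoint in a layer $j'$ with $|j'-j|<b$. Let $\mathbb P_0$ be the law obtained by giving all near edges mean zero and leaving the other means unchanged. This law does not depend on $\pi$. The likelihood ratio is

$$\Lambda_\pi=\frac{d\mathbb P_\pi}{d\mathbb P_0}=\prod_{i<t}\ \prod_{e\text{ near}}\Big(1+\frac{\Xi^{(i)}_eE^{(i)}_e}{\varsigma^2}\Big),$$

where $E^{(i)}$ is determined by $\pi$ and the earlier sign matrices.

At each call, at most $4b$ near edges have a nonzero mean. Such an edge can exist at call $i$ only if $ib'+n>j-b$, which forces $t-i<(n+b)/b'$. The number of such calls is at most

$$\frac{n+b}{b'}\le\frac{2n}{1500}\le\frac{26\varsigma^2}{1500}.$$

Under $\mathbb P_0$, each nontrivial factor has conditional second moment at most $1+4/\varsigma^2$. Conditioning successively on the calls gives

$$\mathbb E_0\Lambda_\pi^2\le\exp(416b/1500)\le2^{b/2}.$$

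Let $\mathbf 1_\pi$ be the indicator that $\|x_t\|<2R$ and $|x_{t,(j,\pi)}|>\alpha$. Then $\sum_\pi\mathbf 1_\pi\le4R^2/\alpha^2$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E_{t,j})\le2^{-b}\sum_\pi\mathbb E_0[\Lambda_\pi\mathbf 1_\pi]\le2^{-b}\big(2^b\,2^{b/2}\big)^{1/2}\,\frac{2R}\alpha=2^{1-b/4}\,\frac R\alpha.$$

The bound does not depend on the conditioning, so the lemma follows. ■

### B.4. Proof of Theorem 4

**Proof** Part (a) is Lemma 11, and part (b) was proved in Section B.3.

Both $T+1$ and $Wn$ are at most $\epsilon^{-2}$. The ratio $R/\alpha$ does not depend on $b$, and is at most $(\epsilon\tau)^{-C}$. We can therefore choose $b=\lceil C\log(1/(\epsilon\tau))\rceil$ so that the union of all events $\mathcal E_{t,j}$ has probability at most $1/20$. The dimension is then $d=Wn2^b+1\le(\epsilon\tau)^{-C_0}$ for large $C_0$. An exceptional call occurs with probability at most $T\epsilon^3\le1/20$.

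Outside these events, induction on $t$ gives $\iota(x_t)\le tb'$ for all $t\le T+1$. By (7), the hypothesis on $T$ implies $(T+1)b'<Wn$ when $C_0$ is large. So either $\|x_{T+1}\|\ge2R$, or the last coordinate of $\Pi^Tx_{T+1}$ is at most $\alpha<1$. In both cases, Lemma 11 shows that the output is not $\epsilon$-KKT.

The success probability, averaged over the bit sequences, is thus at most $1/10$. For some bit sequence it is at most $1/10$, which proves part (c). ■
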